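# Creation of unextendible entanglement by bipartite quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bipartite quantum channel can turn a state that is shareable among several receivers into one that is not. Here we ask which finite-dimensional channels do so, and how much unextendible entanglement they create. We show that a channel preserves $k$-extendibility of states in the presence of local reference systems if and only if it is $k$-extendible, and that one explicit input state decides the matter. Consequently, one-way LOCC channels are exactly the channels that preserve $k$-extendibility in this sense for every $k$. We then derive a formula for the largest unextendible entanglement that a bipartite channel generates from two-extendible states, valid for every lower semicontinuous generalized divergence. For the max-relative entropy, this quantity is computable by a semidefinite program, is additive, and equals the largest increase over all input states. It bounds adaptive distillation protocols, including those with noisy feedback. For certain semicausal channels it is arbitrarily close to zero, whereas the bound of Singh and Wilde equals $\frac12\log d$, with $d$ the dimension of Alice's input. Finally, we characterize the bipartite superchannels that completely preserve two-extendibility, and we find that they strictly contain the two-extendible superchannels.

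## I. Introduction

Many protocols for distributing entanglement or secret key let Alice send classical messages to Bob, but not the reverse. The resulting set of local operations and one-way classical communication (one-way LOCC) is hard to optimize over, and monogamy offers a way around this difficulty. A state is $k$-extendible if $k$ receivers can all share it with Alice at once [2, 3], and one-way LOCC cannot destroy this property [4, 5].

Kaur, Das, Wilde, and Winter [5] built a resource theory on this fact, with $k$-extendible channels as the free operations. Wang, Wang, and Wilde [6] introduced the unextendible entanglement of a state. Singh and Wilde [1] carried these ideas over to semicausal bipartite channels, which do not signal from Bob to Alice, and to superchannels acting on them. Later work has refined the bounds for states and point-to-point channels [7, 8].

These results all run in one direction. Extendible channels preserve extendible states [5], and extendible superchannels preserve extendible channels [1, Proposition 16]. The unextendible entanglement of a semicausal channel is an upper bound on what the channel creates [1, Theorems 8 and 9]. In this paper we ask for the converse: *which channels create unextendibility, and exactly how much do they create?*

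For separability and for positivity of the partial transpose, the first question is settled by inspecting the Choi state [9, 10]. That test fails for extendibility, because maps with an extendible Choi state form a much more powerful class [11]. To our knowledge, neither question has been answered for extendibility.

First, we construct a state that takes the place of the Choi state. It assigns different roles to the $k$ receivers at random and certifies each role by half of a maximally entangled pair. With it we prove that the $k$-extendible channels are the largest possible set of free operations that is stable under adding local reference systems. This gives an axiomatic description of one-way LOCC. Convergence to one-way LOCC was known for a hierarchy with stronger non-signaling constraints [12, 13]; we also prove it for the hierarchy of [1, 5].

Next, we use the same state to evaluate the unextendible entanglement generated by any bipartite channel, semicausal or not. The answer agrees with the measure of [1] for point-to-point channels and geometric Rényi divergences of order $\alpha\in[1,2]$. When Bob has an input, it can be smaller by an unbounded amount. For the max-relative entropy, we show that unextendible entanglement in the input state gives no advantage. Amortization bounds for bipartite channels have been studied in other entanglement theories [14], and a similar collapse was recently shown for the logarithmic negativity of unitaries [15].

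Finally, we answer the first question for bipartite superchannels when $k=2$. Table I summarizes our results.

| Question | Answer | Reference |
|---|---|---|
| Channels that completely preserve $k$-extendibility | $k$-extendible channels | Theorem 1 |
| Channels that do so for every $k$ | One-way LOCC channels | Corollary 1 |
| Unextendible entanglement generated from two-extendible states | Eq. (6) | Theorem 2 |
| Largest increase of max-unextendible entanglement | Semidefinite program (7) | Theorem 3 |
| Superchannels that completely preserve two-extendibility | Weakly two-extendible superchannels | Theorem 4 |

*Table I. Main results. All systems are finite dimensional, and Theorem 2 assumes a lower semicontinuous divergence.*

This paper is organized as follows:

- Section II: Notation and background.
- Section III: Channels that preserve $k$-extendibility, and the characterization of one-way LOCC.
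- Section IV: The unextendible entanglement generated by a bipartite channel.
- Section V: Applications to adaptive distillation, with two examples.
- Section VI: Superchannels that preserve two-extendibility.

## II. Preliminaries

### A. Quantum states and channels

All systems are finite dimensional, and logarithms are base two. We write $[k]=\{1,\dots,k\}$, and $B_{[k]}$ denotes $k$ copies of $B$. The maximally mixed state is $\pi$, and $\Phi^q$ is the maximally entangled state of Schmidt rank $q$. Its unnormalized version is $\Gamma=|\Gamma\rangle\langle\Gamma|$, and $\Gamma^{\mathcal N}$ is the Choi operator of a map $\mathcal N$.

We suppress identity maps on reference systems, and we write $\mathcal K\le\mathcal M$ if $\mathcal M-\mathcal K$ is completely positive (CP). The canonical purification of a state $\theta$ is $|\psi^\theta\rangle=(I_R\otimes\theta^{1/2})|\Gamma\rangle$. We use two standard facts repeatedly.

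- **(F1)** If $\omega_{XY}\ge0$ and $\omega_X$ has rank one, then $\omega_{XY}$ is a product operator.
- **(F2)** If $\psi_{XE}$ is pure, then every extension $\omega_{XY}$ of $\psi_X$ is obtained from $\psi$ by a channel from $E$ to $Y$.

A channel $\mathcal N_{AB\to A'B'}$ is one-way LOCC if it equals $\sum_x\mathcal E^x_{A\to A'}\otimes\mathcal D^x_{B\to B'}$, where the $\mathcal E^x$ are CP maps with trace-preserving sum and the $\mathcal D^x$ are channels.

### B. $k$-extendibility

A state $\rho_{AB}$ is $k$-extendible if some state $\sigma_{AB_{[k]}}$ has $\sigma_{AB_j}=\rho$ for all $j\in[k]$.

For a map $\mathcal N_{AB\to A'B'}$, let $\mathcal N^{(j)}$ be the map from $AB_{[k]}$ to $A'B'$ that applies $\mathcal N$ to $AB_j$ and discards the other inputs. A channel $\mathcal N$ is $k$-extendible if some channel $\mathcal P_{AB_{[k]}\to A'B'_{[k]}}$ satisfies

$$\operatorname{Tr}_{B'_{[k]\setminus j}}\circ\,\mathcal P=\mathcal N^{(j)}\qquad\forall j\in[k].\tag{1}$$

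Averaging over permutations makes $\sigma$ invariant and $\mathcal P$ covariant, so these definitions agree with those of [1, 5].

### C. Unextendible entanglement

A generalized divergence $\mathbf D$ is a function of two states that does not increase under channels. The unextendible entanglement of a state is [6]

$$\mathbf E^u(\rho_{AB})=\tfrac12\inf\{\mathbf D(\rho\Vert\sigma_{AB_2}):\sigma_{AB_1B_2}\text{ a state},\ \sigma_{AB_1}=\rho\}.\tag{2}$$

We are mainly interested in the following choices.

- The max-relative entropy $D_{\max}(\rho\Vert\sigma)=\log\inf\{\mu:\rho\le\mu\sigma\}$ induces $E^u_{\max}$.
- The geometric Rényi divergence $\widehat D_\alpha(\rho\Vert\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}[\sigma\#_\alpha\rho]$ induces $\widehat E^u_\alpha$, for $\alpha\in(0,2]$. Here $\sigma\#_\alpha\rho=\sigma^{1/2}(\sigma^{-1/2}\rho\sigma^{-1/2})^\alpha\sigma^{1/2}$, and $\alpha=1$ denotes the Belavkin–Staszewski limit [16, 17].

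Each of these divergences is the supremum over $\varepsilon>0$ of the continuous function obtained by replacing $\sigma$ with $\sigma+\varepsilon I$. They are therefore jointly lower semicontinuous. We use the following known properties.

- **(P1)** $\mathbf E^u$ does not increase under two-extendible channels [6].
- **(P2)** $E^u_{\max}$ is additive on tensor products of states [6].
- **(P3)** $\widehat E^u_\alpha(\gamma)\ge\log K$ for every private state $\gamma$ [18] holding $\log K$ secret bits [6].
- **(P4)** For $\alpha\in(1,2]$ and a classical flag held by Alice, $\widehat E^u_\alpha(\sum_xp_x|x\rangle\langle x|\otimes\rho^x)\ge\sum_xp_x\widehat E^u_\alpha(\rho^x)$ [1, Proposition 7].

Now take $k=2$. Borrowing the term "compatible" from [19], let $\operatorname{Comp}(\mathcal N)$ be the set of channels $\mathcal M_{AB_1B_2\to A'B'}$ for which some channel $\mathcal P$ satisfies

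$$\operatorname{Tr}_{B_2'}\circ\,\mathcal P=\mathcal N^{(1)},\qquad\operatorname{Tr}_{B_1'}\circ\,\mathcal P=\mathcal M.\tag{3}$$

This set is nonempty, convex, and compact. In this notation, the measure of [1] for a semicausal channel reads

$$\mathbf E^u(\mathcal N)=\tfrac12\inf\{\mathbf D(\mathcal N\Vert\mathcal K):\mathcal K_{AB\to A'B'}\text{ a channel},\ \mathcal K^{(2)}\in\operatorname{Comp}(\mathcal N)\},\tag{4}$$

where $\mathbf D(\mathcal N\Vert\mathcal K)=\sup_\rho\mathbf D(\mathcal N(\rho)\Vert\mathcal K(\rho))$ and $\rho$ may include a reference system.

## III. Channels that preserve $k$-extendibility

**Definition 1.** A channel $\mathcal N_{AB\to A'B'}$ *completely preserves $k$-extendibility* if, for all reference systems $R_A$ and $R_B$, it maps states that are $k$-extendible across $R_AA:BR_B$ to states that are $k$-extendible across $R_AA':B'R_B$.

### A. Token states

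An extension of a state treats all receivers alike, whereas an extension of a channel must accept a different input from each of them. The following state bridges this gap.

Let $\psi_{RAB_{[k]}}$ be a state, and let $\psi^j_{RAB}$ be its marginal on $RAB_j$. Let $S_1,\dots,S_k$ and $T$ have dimension $q\ge2$. The *token state* is

$$\tau^{\psi,q}=\frac1k\sum_{j=1}^k\psi^j_{RAB}\otimes|j\rangle\langle j|_F\otimes\Phi^q_{S_jT}\otimes\pi_{S_{[k]\setminus j}},\tag{5}$$

where Alice holds $RAS_{[k]}$ and Bob holds $BFT$.

This state is $k$-extendible. To extend it, prepare $\psi\otimes\bigotimes_j\Phi^q_{S_jT_j}$ and deal the $k$ packets $(B_j,|j\rangle,T_j)$ to the $k$ receivers in uniformly random order. The output $\mathcal N(\tau^{\psi,q})$ is given by (5) with $\psi^j$ replaced by $\mathcal N^{(j)}(\psi)$.

**Theorem 1.** *For a bipartite channel $\mathcal N$ and an integer $k\ge2$, the following are equivalent:*

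1. *$\mathcal N$ is $k$-extendible.*
2. *$\mathcal N$ completely preserves $k$-extendibility.*
3. *The state $\mathcal N(\tau^{\Phi,2})$ is $k$-extendible, where $\Phi$ is maximally entangled between $R$ and $AB_{[k]}$.*

**Proof.** The implication $1\Rightarrow2$ is from [5]: apply $\mathcal P$ to an extension of the input. The implication $2\Rightarrow3$ holds because the token state is $k$-extendible.

Assume 3, and let $\Omega$ be a $k$-extension of the output. Measuring all the flags changes none of the relevant marginals. We may therefore write
$$\Omega=\sum_{f\in[k]^k}|f\rangle\langle f|\otimes\Omega^f,\qquad\Omega^f\ge0.$$

Whenever receiver $i$ has flag $j$, his marginal with Alice has $S_jT_i$ in the pure state $\Phi^2$. Hence the marginal of $\Omega^f$ on $S_{f_i}T_i$ is proportional to $\Phi^2$, for every $i$. By (F1), no system is maximally entangled with two others. So $\Omega^f=0$ unless $f$ is a permutation.

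In each branch $f$, move the system $B'$ of the receiver with flag $j$ to position $j$, for all $j$. Then discard the flags and tokens, and call the resulting state $\Xi_{RA'B'_{[k]}}$. Its marginals are
$$\Xi_{RA'B_j'}=\sum_{i=1}^k\ \sum_{f:f_i=j}\Omega^f_{RA'B_i'}=k\cdot\frac1k\,\mathcal N^{(j)}(\Phi).$$
In particular $\Xi_R=\pi$, so $\Xi$ is the Choi state of a channel. By the display, this channel satisfies (1). ∎

### B. One-way LOCC channels

**Corollary 1.** *A bipartite channel is one-way LOCC if and only if it completely preserves $k$-extendibility for every $k\ge2$.*

**Proof.** One-way LOCC channels are $k$-extendible for every $k$ [5], which gives one direction.

Conversely, Theorem 1 provides a permutation-covariant $k$-extension for every $k$. Let $\xi^k_{XY_{[k]}}$ be its Choi state, with $X=AA'$ and $Y_i=B_iB_i'$.

We use the de Finetti theorem of [20, Theorem II.7]. It states that if $\xi_{XY_{[k]}}$ is invariant under permutations of the $Y_i$, then $\xi_{XY_1Y_2}$ is within trace distance $O(|Y|^2/k)$ of a mixture of states $\eta_X\otimes\sigma_Y\otimes\sigma_Y$. The set of such mixtures is compact. By Carathéodory's theorem, a subsequence of $\xi^k_{XY_1Y_2}$ thus converges to a finite mixture
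$$\sum_xp_x\,\eta^x\otimes\sigma^x\otimes\sigma^x,\qquad p_x>0.$$

The marginal of this limit on $XY_1$ is the Choi state of $\mathcal N$. Its marginal on $B_1B_2$ is $\pi\otimes\pi$, because the extensions preserve trace. Taking the expectation of the swap operator gives
$$\sum_xp_x\operatorname{Tr}[(\sigma^x_B)^2]=1/|B|,$$
which forces $\sigma^x_B=\pi$ for every $x$.

Each $\sigma^x$ is therefore the Choi state of a channel $\mathcal D^x$. The operators $|A|\,p_x\eta^x$ are the Choi operators of CP maps $\mathcal E^x$. Their sum preserves trace because $\sum_xp_x\eta^x_A=\pi$. Hence $\mathcal N=\sum_x\mathcal E^x\otimes\mathcal D^x$. ∎

The corresponding statement for separable states singles out the separable channels [9], a class strictly larger than LOCC. The family of extendible states, by contrast, recovers the operationally defined class exactly.

## IV. Unextendible entanglement generated by a bipartite channel

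### A. General formula

**Definition 2.** The *unextendible entanglement generated* by a bipartite channel is
$$\mathbf G^u(\mathcal N)=\sup\{\mathbf E^u(\mathcal N(\rho)):\rho\text{ is two-extendible across }R_AA:BR_B\},$$
where the reference systems are arbitrary. We write $G^u_{\max}$ and $\widehat G^u_\alpha$ for the quantities induced by $D_{\max}$ and $\widehat D_\alpha$.

**Theorem 2.** *Let $\mathbf D$ be a generalized divergence that is lower semicontinuous in its second argument. For every bipartite channel $\mathcal N$,*

$$\mathbf G^u(\mathcal N)=\frac12\sup_{\theta}\ \min_{\mathcal M\in\operatorname{Comp}(\mathcal N)}\mathbf D\big(\mathcal N^{(2)}(\psi^\theta)\,\big\Vert\,\mathcal M(\psi^\theta)\big),\tag{6}$$

*where $\theta_{AB_1B_2}$ ranges over states invariant under the swap $W$ of $B_1$ and $B_2$.*

**Proof.** See Appendix A. ∎

Apart from the order of optimization, (6) differs from (4) in two ways. The competing channel $\mathcal M$ may depend on the first receiver's input, and only symmetric inputs occur. No causality assumption on $\mathcal N$ is needed.

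The following observation underlies all of our upper bounds.

**Lemma 1.** *Let $\sigma$ extend $\rho_{R_AABR_B}$ to a second receiver. Let $\sigma'$ be $\sigma$ with the first receiver's reference system traced out, and let $\sigma''$ be the marginal of $\sigma$ on Alice and the second receiver. For every $\mathcal M\in\operatorname{Comp}(\mathcal N)$,*
$$2\,\mathbf E^u(\mathcal N(\rho))\le\mathbf D(\mathcal N(\rho)\Vert\mathcal M(\sigma')).$$
*Moreover, $\mathcal M(\sigma')\ge\mathcal K(\sigma'')$ for every CP map $\mathcal K$ with $\mathcal K^{(2)}\le\mathcal M$.*

**Proof.** With $\mathcal P$ as in (3), the state $\mathcal P(\sigma)$ has marginals $\mathcal N(\rho)$ and $\mathcal M(\sigma')$. Also, $\mathcal K^{(2)}(\sigma')=\mathcal K(\sigma'')$. ∎

### B. Geometric Rényi divergences

Write $\Gamma^{(2)}$ for the Choi operator of $\mathcal N^{(2)}$. Let $\mathcal C$ be the set of $\mathcal M\in\operatorname{Comp}(\mathcal N)$ with $\operatorname{supp}\Gamma^{(2)}\subseteq\operatorname{supp}\Gamma^{\mathcal M}$. For $\mathcal M\in\mathcal C$, define

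$$X_{\mathcal M}=\begin{cases}\operatorname{Tr}_{A'B'}[\Gamma^{\mathcal M}\#_\alpha\Gamma^{(2)}],&\alpha\in(1,2],\\[2pt]\operatorname{Tr}_{A'B'}\big[\sqrt{\Gamma^{(2)}}\log\!\big(\sqrt{\Gamma^{(2)}}(\Gamma^{\mathcal M})^{-1}\sqrt{\Gamma^{(2)}}\big)\sqrt{\Gamma^{(2)}}\big],&\alpha=1,\end{cases}$$

with inverses and logarithms taken on supports.

**Proposition 1.** *Let $x_\alpha=\inf_{\mathcal M\in\mathcal C}\Vert\frac12(X_{\mathcal M}+WX_{\mathcal M}W)\Vert_\infty$, with $\inf\emptyset=+\infty$. Then $\widehat G^u_1(\mathcal N)=x_1/2$, and*
$$\widehat G^u_\alpha(\mathcal N)=\frac{\log x_\alpha}{2(\alpha-1)}\qquad\forall\alpha\in(1,2].$$

**Proof.** See Appendix B. ∎

For $\alpha=1+2^{-\ell}$, the semidefinite representation of $\#_\alpha$ in [16, Lemma 9] makes $x_\alpha$ a semidefinite program.

If $B$ is trivial, then $W=I$, and the closed form of the channel divergence [16] gives $\widehat G^u_\alpha(\mathcal N)=\widehat E^u_\alpha(\mathcal N)$ for $\alpha\in[1,2]$. In particular, the measure of [1] is tight for point-to-point channels in this range.

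### C. Max-relative entropy and amortization

Let $t(\mathcal N)$ be the value of the semidefinite program

$$\max\left\{t:\ \Gamma^{\mathcal P}\ge0,\ \ \operatorname{Tr}_{B_2'}\Gamma^{\mathcal P}=\Gamma^{\mathcal N}\otimes I_{B_2},\ \ \operatorname{Tr}_{B_1'}\Gamma^{\mathcal P}\ge t\,\Gamma^{\mathcal N}\otimes I_{B_1}\right\}.\tag{7}$$

Equivalently, it is the largest $t$ such that $t\,\mathcal N^{(2)}\le\mathcal M$ for some $\mathcal M\in\operatorname{Comp}(\mathcal N)$.

**Theorem 3.** *For every bipartite channel $\mathcal N$,*
$$G^u_{\max}(\mathcal N)=-\tfrac12\log t(\mathcal N)=\sup_{\rho_{R_AABR_B}}\big[E^u_{\max}(\mathcal N(\rho))-E^u_{\max}(\rho)\big],$$
*where the supremum is over all states. Furthermore, $G^u_{\max}$ is additive on tensor products of channels.*

**Proof.** The inequality $t\,\mathcal N^{(2)}(\psi^\theta)\le\mathcal M(\psi^\theta)$ follows from $t\,\mathcal N^{(2)}\le\mathcal M$ for every $\theta$, and the two are equivalent for $\theta=\pi$. Theorem 2 therefore gives the first equality.

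The supremum is at least $G^u_{\max}(\mathcal N)$, because $E^u_{\max}$ vanishes on two-extendible states. For the reverse inequality, assume $t=t(\mathcal N)>0$, and let $\sigma$ be an extension of $\rho$ with $\rho\le\mu\sigma''$. Lemma 1 with $\mathcal K=t\mathcal N$ gives
$$\mathcal M(\sigma')\ge t\,\mathcal N(\sigma'')\ge(t/\mu)\,\mathcal N(\rho).$$
Hence $2E^u_{\max}(\mathcal N(\rho))\le\log\mu-\log t$, and we minimize over $\mu$.

Tensor products of feasible points of (7) are feasible, so $G^u_{\max}$ is subadditive. It is superadditive by (P2), since tensor products of two-extendible states are two-extendible. ∎

The same argument sharpens [1, Theorem 9]. Define
$$\widehat H^u_\alpha(\mathcal N)=\tfrac12\inf\{\widehat D_\alpha(\mathcal N\Vert\mathcal K):\mathcal K\text{ is CP},\ \mathcal K^{(2)}\le\mathcal M\text{ for some }\mathcal M\in\operatorname{Comp}(\mathcal N)\}.$$

**Proposition 2.** *For every bipartite channel $\mathcal N$, every state $\rho$, and $\alpha\in(0,1)\cup(1,2]$,*
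$$\widehat E^u_\alpha(\mathcal N(\rho))\le\widehat E^u_\alpha(\rho)+\widehat H^u_\alpha(\mathcal N).$$
*Moreover, $\widehat H^u_\alpha(\mathcal N)\le G^u_{\max}(\mathcal N)$. If $\mathcal N$ is semicausal, then also $\widehat H^u_\alpha(\mathcal N)\le\widehat E^u_\alpha(\mathcal N)$.*

**Proof.** The divergence $\widehat D_\alpha$ is non-increasing in its second argument. Lemma 1 and the chain rule [17, Proposition 45] thus give
$$2\widehat E^u_\alpha(\mathcal N(\rho))\le\widehat D_\alpha(\mathcal N(\rho)\Vert\mathcal K(\sigma''))\le\widehat D_\alpha(\rho\Vert\sigma'')+\widehat D_\alpha(\mathcal N\Vert\mathcal K).$$
The chain rule applies because $\mathcal K$ can be completed to a channel by an orthogonal failure flag, which changes no divergence here. Now minimize over $\sigma$ and $\mathcal K$.

The last two claims follow by choosing $\mathcal K=t(\mathcal N)\,\mathcal N$, or any $\mathcal K$ allowed in (4). ∎

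## V. Applications

### A. Adaptive distillation

Consider a protocol that starts from a state $\rho$ and uses a bipartite channel $\mathcal N$ a total of $n$ times. Arbitrary two-extendible channels may be applied before, between, and after these uses. This includes the parallel one-way LOCC protocols of [1, Section VII], and it allows unlimited use of two-extendible states and antidegradable channels.

**Corollary 2.** *Every such protocol obeys the following bounds.*

1. *Suppose that it yields a private state of $\log K$ bits with probability $p$, heralded by a classical flag held by Alice. Then, for $\alpha\in(1,2]$,*
$$p\log K\le\widehat E^u_\alpha(\rho)+n\widehat H^u_\alpha(\mathcal N)\le\widehat E^u_\alpha(\rho)+nG^u_{\max}(\mathcal N).$$
*If $p=1$, this also holds for $\alpha\in(0,1)$.*

2. *Suppose that its output $\omega$ satisfies $\operatorname{Tr}[\Phi^K\omega]=1-\varepsilon$. Then*
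$$\sqrt{1-\varepsilon}\le\big(\sqrt\varepsilon+1/K\big)\,2^{E^u_{\max}(\rho)+nG^u_{\max}(\mathcal N)}.$$

**Proof.** For part 1, apply Proposition 2 at each use and (P1) in between, and finish with (P3) and (P4).

For part 2, Theorem 3 and (P1) give $E^u_{\max}(\omega)\le E^u_{\max}(\rho)+nG^u_{\max}(\mathcal N)$. Let $\Omega$ be an extension of $\omega$ whose second marginal dominates $\omega/\mu$, and let $\Phi_i$ be the projector $\Phi^K$ on Alice and receiver $i$. Since $\Vert\Phi_2\Phi_1\Vert_\infty=1/K$,
$$\sqrt{(1-\varepsilon)/\mu}\le\Vert\Phi_2\sqrt\Omega\Vert_2\le\Vert\Phi_2\Phi_1\Vert_\infty+\Vert(I-\Phi_1)\sqrt\Omega\Vert_2=1/K+\sqrt\varepsilon.$$
Minimizing over $\mu$ completes the proof. ∎

Bounds resembling part 2 were obtained for states and point-to-point channels in [7].

### B. A semicausal channel in which Bob chooses a basis

Let $\{u^1_x\}_x$ and $\{u^2_y\}_y$ be orthonormal bases of $\mathbb C^d$. In the *basis-choice channel*, Bob inputs $b\in\{1,2\}$. Alice's input is measured in basis $b$, and Bob alone receives the outcome:
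$$\mathcal N(X_{AB})=\sum_{b,y}\langle u^b_y,b|X|u^b_y,b\rangle\,|y\rangle\langle y|_{B'}.$$
Product measurements of this kind appear in [21]. The channel is semicausal, and it can be implemented by two-way LOCC, so its Choi state is separable. Let $O_{xy}=|\langle u^1_x|u^2_y\rangle|$.

**Proposition 3.** *If all entries of $O$ are nonzero, then*
$$G^u_{\max}(\mathcal N)=\log\Vert O\Vert_\infty,\qquad\widehat E^u_\alpha(\mathcal N)=\tfrac12\log d\quad\forall\alpha\in(0,2].$$

**Proof.** See Appendix C. ∎

Take the second basis to be the image of the first under $e^{i\delta J}$, where $J$ is the all-ones matrix. For small $\delta>0$, all overlaps are nonzero and $\Vert O\Vert_\infty\le1+\delta d$. Corollary 2 then bounds the key per channel use by $\log(1+\delta d)$, which tends to zero with $\delta$.

The bounds of [1, Section VII] stay at $\frac12\log d$ per use for every small $\delta>0$. The example also shows that the measure (4) is discontinuous at the one-way LOCC channel $\delta=0$.

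Our bound can also be attained by an explicit protocol.

**Proposition 4.** *Let $d=2$, and let the bases be the eigenbases of the Pauli operators $Z$ and $X$. With one-way LOCC and free two-extendible states, the basis-choice channel yields exact secret key at the optimal rate $G^u_{\max}(\mathcal N)=\frac12$.*

**Proof.** Here $\Vert O\Vert_\infty=\sqrt2$, so Corollary 2 gives the converse.

For achievability, take the token state with $k=q=2$ and trivial $\psi$. Alice measures $S_1$ and $S_2$ in the computational basis and obtains uniform bits $c_1,c_2$. Bob reads his flag $f$ and obtains $c_f$ from $T$. The purifying system reveals $f$ and $c_{3-f}$, but it is independent of $c_f$.

Alice draws uniform bits $z_1,z_2$ and prepares the Bell state with $Z\otimes Z=(-1)^{z_1}$ and $X\otimes X=(-1)^{z_2}$. She sends its qubits through two uses of the channel, and Bob inputs $f$ both times. The parity of his outcomes is $z_f$. The channel environments hold copies of $f$ and of the outcomes, which are independent of $z_{3-f}$.

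The pair $(z_1\oplus c_1,\,z_2\oplus c_2)$ is therefore uniform and independent of the eavesdropper, and Bob knows its $f$-th entry. Alice announces the parity of the pair, and both parties keep the first entry. This is one perfectly secret bit, which amounts to a private state [18]. ∎

The channel alone creates no entanglement from separable states, and the token state alone has no probabilistic one-way key. Proposition 4 thus answers the closing question of [1] affirmatively for semicausal channels with an input on Bob's side.

### C. Noisy feedback

Let $\mathcal N$ be a classical channel $w(a|b)>0$ from Bob to Alice. Unless $w$ is independent of $b$, this channel is not semicausal and (4) does not apply.

Since $B'$ is trivial, $\operatorname{Comp}(\mathcal N)=\{\mathcal N^{(1)}\}$. Theorem 3 and Proposition 1 give
$$G^u_{\max}=\frac12\max_{a,b,b'}\log\frac{w(a|b)}{w(a|b')},\qquad\widehat G^u_1=\frac14\max_{b,b'}\big[D(w_b\Vert w_{b'})+D(w_{b'}\Vert w_b)\big],$$
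where $w_b=w(\cdot|b)$ and $D$ is the classical relative entropy.

For example, suppose that Alice and Bob start from a two-extendible state and use a binary symmetric feedback channel $n$ times, with flip probability $\delta\in(0,\frac12)$. Corollary 2 gives
$$\sqrt\varepsilon+\frac1K\ge\sqrt{1-\varepsilon}\left(\frac{\delta}{1-\delta}\right)^{n/2},$$
however many antidegradable forward channels they use.

## VI. Superchannels that preserve two-extendibility

A superchannel $\Theta_{(AB\to A'B')\to(CD\to C'D')}$ is represented by a channel from $CDA'B'$ to $C'D'AB$ whose outputs $AB$ do not depend on its inputs $A'B'$. If $\Gamma^\Theta$ is the Choi operator of this channel, then $\Gamma^{\Theta(\mathcal N)}=\Gamma^\Theta*\Gamma^{\mathcal N}$. Here $*$ is the link product, which transposes and contracts the common systems and preserves positivity [22].

**Definition 3.** A superchannel $\Theta$ is *weakly two-extendible* if there is an operator $\Sigma\ge0$ on $ACA'C'$ and two copies of $BDB'D'$ such that:

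- (a) $\Sigma$ is invariant under exchanging the two copies;
- (b) $\operatorname{Tr}_{D_2'}\Sigma=X\otimes I_{B_2'}$ for some operator $X$;
- (c) $\operatorname{Tr}_{B_2}X=\Gamma^\Theta\otimes I_{D_2}$.

The two-extendible superchannels of [1] are those for which $\Sigma$ can also be chosen to be the Choi operator of a superchannel. If $A'$ is trivial, this is automatic by (a)–(c), so the two notions agree for point-to-point superchannels.

We say that $\Theta$ *completely preserves two-extendibility* if $\Theta(\mathcal N)$ is two-extendible for every two-extendible $\mathcal N$. Here $\mathcal N$ may have additional local inputs and outputs on both sides, on which $\Theta$ acts trivially.

**Theorem 4.** *A bipartite superchannel completely preserves two-extendibility if and only if it is weakly two-extendible. There exist weakly two-extendible superchannels that are not two-extendible.*

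**Proof.** See Appendix D. ∎

**Proposition 5.** *Under the assumption of Theorem 2, $\mathbf G^u(\Theta(\mathcal N))\le\mathbf G^u(\mathcal N)$ for every two-extendible superchannel $\Theta$.*

**Proof.** Let $\Upsilon$ be the superchannel with Choi operator $\Sigma$. Let $\Upsilon'$ be obtained from it by feeding $\pi$ into $B_1'$ and discarding $D_1'$.

For $\mathcal M$ and $\mathcal P$ as in (3), conditions (a)–(c) show that $\Upsilon(\mathcal P)$ has marginals $\Theta(\mathcal N)^{(1)}$ and $\Upsilon'(\mathcal M)$. Hence $\Upsilon'(\mathcal M)\in\operatorname{Comp}(\Theta(\mathcal N))$. They also show that $\Upsilon'(\mathcal N^{(2)})=\Theta(\mathcal N)^{(2)}$.

On a swap-invariant input $\theta$, the state $\theta'_{AB_1B_2}$ that $\Upsilon'$ sends into its slot is swap invariant by (a), and it does not depend on $\mathcal M$. By (F2) and data processing,
$$\mathbf D\big(\Upsilon'(\mathcal N^{(2)})(\psi^\theta)\,\Vert\,\Upsilon'(\mathcal M)(\psi^\theta)\big)\le\mathbf D\big(\mathcal N^{(2)}(\psi^{\theta'})\,\Vert\,\mathcal M(\psi^{\theta'})\big).$$
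The claim follows from Theorem 2. ∎

The identity superchannel is two-extendible. Hence $\mathbf G^u(\mathcal N)$ is the smallest quantity that can replace $\mathbf E^u(\mathcal N)$ in [1, Theorem 8].

## VII. Conclusion

### A. Summary

We showed that token states play the role for extendibility that Choi states play for separability. They identify the $k$-extendible channels as the channels that completely preserve $k$-extendibility, and one-way LOCC as the class that does so for all $k$. They also yield the exact amount of unextendible entanglement that a bipartite channel generates from two-extendible states. For the max-relative entropy, we obtained an additive, efficiently computable bound on adaptive protocols. For superchannels and $k=2$, complete preservation amounts to the conditions of [1] without the requirement that the extension be causally ordered.

### B. Future directions

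We did not determine the largest increase of $\widehat E^u_\alpha$ over arbitrary input states. For $\alpha\ne1$, we showed only that it lies between $\widehat G^u_\alpha$ and $\widehat H^u_\alpha$. We also leave open whether Theorem 4 extends to $k\ge3$. Finally, since the measure (4) can greatly exceed what a channel generates, it would be interesting to know whether it instead characterizes a cost of simulating the channel exactly.

## Appendix A: Proof of Theorem 2

**Upper bound.** Let $\rho$ be two-extendible, let $\sigma$ be a symmetric extension, and set $\theta=\sigma_{AB_1B_2}$. In the notation of Lemma 1, $\mathcal N(\rho)=\mathcal N^{(2)}(\sigma')$. By (F2), $\sigma'$ is obtained from $\psi^\theta$ by a channel on $R$. Lemma 1 and data processing give
$$2\mathbf E^u(\mathcal N(\rho))\le\mathbf D(\mathcal N^{(2)}(\psi^\theta)\Vert\mathcal M(\psi^\theta))$$
for every $\mathcal M\in\operatorname{Comp}(\mathcal N)$.

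**Lower bound.** Fix a swap-invariant $\theta$, and set $\psi=\psi^\theta$ and $\nu=\mathcal N^{(2)}(\psi)$. Let $\mathcal W$ be the channel on $R$ that swaps the purifiers of $B_1$ and $B_2$. The canonical purification is invariant under the simultaneous swap, so $\mathcal W$ exchanges $\mathcal N^{(1)}(\psi)$ and $\mathcal N^{(2)}(\psi)$.

Let $\omega_q=\mathcal N(\tau^{\psi,q})$. Let $\Omega$ be any extension of $\omega_q$ to a second receiver, and let $\sigma$ be its marginal on Alice and that receiver. Measuring the first flag changes neither marginal. We may therefore write
$$\Omega=\tfrac12\sum_{f=1}^2|f\rangle\langle f|_{F_1}\otimes\Omega^f,\qquad\sigma=\tfrac12(\sigma^1+\sigma^2),$$
where the $\Omega^f$ are states and $\sigma^f$ is the corresponding marginal of $\Omega^f$.

*Step 1: a compatible channel.* Define
$$\Xi=\tfrac12\big(\Omega^1_{RA'B_1'B_2'}+\mathcal W(\Omega^2_{RA'B_1'B_2'})\big).$$
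Its marginal on $RA'B_1'$ is $\mathcal N^{(1)}(\psi)$. A Stinespring dilation of $\mathcal N^{(1)}$ applied to $\psi$ purifies this marginal. By (F2), $\Xi=\mathcal P(\psi)$, where $\mathcal P$ is the dilation followed by a channel on its environment. Consequently,
$$\xi:=\Xi_{RA'B_2'}=\tfrac12\big(\sigma^1_{RA'B'}+\mathcal W(\sigma^2_{RA'B'})\big)$$
belongs to the compact set $\mathcal Z=\{\mathcal M(\psi):\mathcal M\in\operatorname{Comp}(\mathcal N)\}$.

*Step 2: checking the token.* The projectors $\Pi_g=|g\rangle\langle g|_F\otimes\Phi^q_{S_gT}$, for $g=1,2$, are mutually orthogonal. Define CP maps with output $RA'B'$ by
$$\mathcal V_1(X)=\mathcal W\big(\operatorname{Tr}_{FS_1S_2T}[\Pi_1X]\big),\qquad\mathcal V_2(X)=\operatorname{Tr}_{FS_1S_2T}[\Pi_2X].$$
Their sum $\mathcal V$ does not increase the trace, and $\mathcal V(\omega_q)=\nu$. We split $\mathcal V(\sigma)=\kappa+\beta$, where
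$$\kappa=\tfrac12\big(\mathcal V_2(\sigma^1)+\mathcal V_1(\sigma^2)\big),\qquad\beta=\tfrac12\big(\mathcal V_1(\sigma^1)+\mathcal V_2(\sigma^2)\big).$$

Since $\Pi_g\le I$, we have $\kappa\le\xi$. By (F1), $\Omega^f$ contains $\Phi^q_{S_fT_1}$ as a tensor factor. In $\sigma^f$, the system $S_f$ is thus maximally mixed and independent of everything else. This gives $\operatorname{Tr}[\Pi_f\sigma^f]\le q^{-2}$, and so $\operatorname{Tr}\beta\le q^{-2}$.

*Step 3: data processing.* Choose a state $\eta$ such that $\xi-\kappa=(1-\operatorname{Tr}\kappa)\eta$. Complete $\mathcal V$ to the channel
$$\mathcal V'(X)=\mathcal V(X)+\big(\operatorname{Tr}X-\operatorname{Tr}\mathcal V(X)\big)\eta.$$
Then $\mathcal V'(\omega_q)=\nu$ and $\mathcal V'(\sigma)=\xi+\beta-(\operatorname{Tr}\beta)\eta$. The latter state is within $2/q^2$ of $\mathcal Z$ in trace norm. Since $\Omega$ was arbitrary, data processing gives
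$$2\mathbf E^u(\omega_q)\ge\inf\{\mathbf D(\nu\Vert\zeta):\zeta\text{ a state within }2/q^2\text{ of }\mathcal Z\}.$$

By compactness and lower semicontinuity, the right-hand side tends to $\min_{\zeta\in\mathcal Z}\mathbf D(\nu\Vert\zeta)$ as $q\to\infty$. Every $\tau^{\psi,q}$ is two-extendible, so taking the supremum over $\theta$ completes the proof. ∎

## Appendix B: Proof of Proposition 1

Let $h(\theta,\mathcal M)$ denote $\operatorname{Tr}[\mathcal M(\psi^\theta)\#_\alpha\mathcal N^{(2)}(\psi^\theta)]$ if $\alpha>1$, and $\widehat D_1(\mathcal N^{(2)}(\psi^\theta)\Vert\mathcal M(\psi^\theta))$ if $\alpha=1$. Note that
$$\mathcal M(\psi^\theta)=\sqrt{\theta^T}\,\Gamma^{\mathcal M}\sqrt{\theta^T}.$$

For full-rank $\theta$, we have $h=+\infty$ unless $\mathcal M\in\mathcal C$. This settles the case $\mathcal C=\emptyset$.

Let $\mathcal M\in\mathcal C$. The two operator functions defining $X_{\mathcal M}$ are covariant under invertible congruences [16]. Hence $h=\operatorname{Tr}[\theta^TX_{\mathcal M}]$ for full-rank $\theta$, and in particular $X_{\mathcal M}\ge0$. For singular $\theta$, lower semicontinuity gives $h\le\operatorname{Tr}[\theta^TX_{\mathcal M}]$.

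Set $g(\theta)=\inf_{\mathcal M\in\mathcal C}\operatorname{Tr}[\theta^TX_{\mathcal M}]$. Since $g((1-\delta)\theta+\delta\pi)\ge(1-\delta)g(\theta)$, its supremum over swap-invariant states is approached by full-rank ones. Therefore
$$\sup_\theta\min_{\mathcal M}h(\theta,\mathcal M)=\sup_\theta g(\theta).$$

The function $\operatorname{Tr}[\theta^TX_{\mathcal M}]$ is linear in $\theta$, which ranges over a compact convex set. It is convex in $\mathcal M$ on the convex set $\mathcal C$, by convexity of $h$ in $\mathcal M$ [16] and continuity in $\theta$. Fan's minimax theorem [23] lets us exchange the two optimizations.

The maximum over swap-invariant states equals $\Vert\frac12(X_{\mathcal M}+WX_{\mathcal M}W)\Vert_\infty$. Theorem 2 now gives the claim. ∎

## Appendix C: Proof of Proposition 3

Fix classical inputs $(b_1,b_2)$. The first receiver's channel then has the dilation $\sum_x|x\rangle_{B_1'}|x\rangle_E\langle u^{b_1}_x|$. By (F2), every $\mathcal M\in\operatorname{Comp}(\mathcal N)$ acts on $A$ as

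$$X\mapsto\sum_x\langle u^{b_1}_x|X|u^{b_1}_x\rangle\,\sigma_x\tag{C1}$$

for some states $\sigma_x$, which may depend on $(b_1,b_2)$.

**The measure (4).** Suppose that $\mathcal M=\mathcal K^{(2)}$, and fix $b_2$. The map (C1) is then independent of $b_1$, so every operator in the range of its adjoint is diagonal in both bases. As all overlaps are nonzero, such an operator is a multiple of the identity. The map therefore replaces its input by a fixed state $\sigma$.

Choose $y$ with $\langle y|\sigma|y\rangle\le1/d$, and input $u^{b_2}_y$. Data processing under a measurement of the output gives $\widehat D_\alpha(\mathcal N\Vert\mathcal K)\ge\log d$.

Conversely, the channel $\mathcal K$ with constant output $\pi$ is allowed in (4). It satisfies $\mathcal N\le d\,\mathcal K$, so $\widehat D_\alpha(\mathcal N\Vert\mathcal K)\le\log d$.

**The value of (7).** Let $s=\Vert O\Vert_\infty\ge1$. By the Perron–Frobenius theorem, there are unit vectors $v,w$ with positive entries such that $Ov=sw$ and $O^Tw=sv$.

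Suppose that $t\,\mathcal N^{(2)}\le\mathcal M$ with $t>0$. Take $(b_1,b_2)=(1,2)$ and set $P(y|x)=\langle y|\sigma_x|y\rangle$. For every $y$,
$$t\,|u^2_y\rangle\langle u^2_y|\le\sum_xP(y|x)\,|u^1_x\rangle\langle u^1_x|,$$
which is equivalent to

$$\sum_x\frac{O_{xy}^2}{P(y|x)}\le\frac1t.\tag{C2}$$

Averaging over $y$ with weights $v_y^2$ and applying the Cauchy–Schwarz inequality gives
$$\frac1t\ge\sum_x\Big(\sum_yO_{xy}v_y\Big)^2=s^2.$$

Conversely, $P(y|x)=O_{xy}v_y/(sw_x)$ is a stochastic matrix, and it satisfies (C2) with $t=s^{-2}$. Let $\mathcal P$ measure $b_1$ and $b_2$, measure $A$ in basis $b_1$, and give the outcome $x$ to the first receiver. The second receiver gets:

- $x$ itself, if $b_1=b_2$;
- a sample from $P(\cdot|x)$, if $(b_1,b_2)=(1,2)$;
- a sample from the analogous matrix built from $O^T$, if $(b_1,b_2)=(2,1)$.

This $\mathcal P$ is feasible in (7) with $t=s^{-2}$. Theorem 3 then gives $G^u_{\max}(\mathcal N)=\log s$. ∎

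## Appendix D: Proof of Theorem 4

**Sufficiency.** Let $\mathcal P$ be a covariant two-extension of $\mathcal N$, and denote Bob's additional input and output by $R$ and $R'$. The operator $\Sigma*\Gamma^{\mathcal P}$ is positive semidefinite and invariant under exchanging the receivers. By (b), (1), and (c), in this order,
$$\operatorname{Tr}_{D_2'R_2'}[\Sigma*\Gamma^{\mathcal P}]=X*\operatorname{Tr}_{B_2'R_2'}\Gamma^{\mathcal P}=X*(\Gamma^{\mathcal N}\otimes I_{B_2R_2})=\Gamma^{\Theta(\mathcal N)}\otimes I_{D_2R_2}.$$
Hence it is the Choi operator of a two-extension of $\Theta(\mathcal N)$.

**Necessity.** We apply $\Theta$ to a single product channel $\mathcal L$, which is certainly two-extendible. In it, a teleportation outcome selects one of several ports, a device familiar from Vaidman's nonlocal measurements [24].

On Alice's side, $\mathcal L$ passes $A$ to an additional output and passes an additional input to $A'$. In the link product, this only relabels her systems.

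On Bob's side, $\mathcal L$ has additional inputs $T\cong B$ and $P_1,\dots,P_M\cong B'$, where $M=|B|^2$. It performs a Bell measurement on $BT$ with outcome $m\in[M]$ and routes $P_m$ to $B'$. Its additional outputs are $m$ and the unused ports $P_l'$, $l\ne m$. Thus

$$\Gamma^{\Theta(\mathcal L)}=\frac1{|B|}\sum_m|m\rangle\langle m|\otimes\mathcal U_m(\Gamma^\Theta)\otimes\bigotimes_{l\ne m}\Gamma_{P_lP_l'}.\tag{D1}$$

In the $m$-th term, the systems $B$ and $B'$ of $\Gamma^\Theta$ are carried by $T$ and $P_m$, and $\mathcal U_m$ is conjugation by a Weyl operator on $T$.

By assumption, $\Theta(\mathcal L)$ has a covariant two-extension. We may take both outcomes $m_1,m_2$ to be classical. By (D1) and (F1), the $(m_1,m_2)$ block of its Choi operator factors as an operator $Y^{m_1m_2}\ge0$ tensored with $\Gamma$ on every unused port pair of both receivers. In $Y^{m_1m_2}$, we rename receiver $i$'s system $T$ as $B_i$ and his used port as $B_i'$.

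Now trace out the second receiver's outputs. Condition (1) gives, for each $m_1$,
$$\sum_{m_2}\operatorname{Tr}_{D_2'}[Y^{m_1m_2}]\otimes I_{\text{unused ports}}=\frac1{|B|}\,\mathcal U_{m_1}(\Gamma^\Theta)\otimes I_{D_2B_2}\otimes I_{\text{all ports}},$$
where the ports are those of the second receiver.

Fix $m_2$ and apply the map $Z\mapsto Z-\operatorname{Tr}_P[Z]\otimes\pi_P$, with $P$ the port $m_2$. This map annihilates the right-hand side and every other summand, since they all act as the identity on that port. It must therefore annihilate the summand $m_2$ as well. Hence
$$\operatorname{Tr}_{D_2'}Y^{m_1m_2}=X^{m_1m_2}\otimes I_{B_2'},\qquad\sum_{m_2}X^{m_1m_2}=\frac1{|B|}\,\mathcal U_{m_1}(\Gamma^\Theta)\otimes I_{D_2B_2}.$$

Define
$$\Sigma=\frac1{|B|^2}\sum_{m_1,m_2}(\mathcal U_{m_1}^{-1}\otimes\mathcal U_{m_2}^{-1})(Y^{m_1m_2})\ge0,$$
with the two conjugations acting on $B_1$ and $B_2$. Covariance gives (a), and the first identity above gives (b). Tracing out $B_2$ removes $\mathcal U^{-1}_{m_2}$, so the second identity gives
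$$\operatorname{Tr}_{B_2}X=\frac1{|B|^2}\sum_{m_1}\Gamma^\Theta\otimes I_{D_2}=\Gamma^\Theta\otimes I_{D_2},$$
which is (c).

**Strict inclusion.** Let $A$, $C$, $B'$, and $D'$ be trivial, and let the remaining systems be classical bits. The superchannel reads $y$ from $D$ and emits a uniformly random bit $b$ on $B$. It then reads $x$ from $A'$ and emits $a=b\oplus xy$ on $C'$. Its associated channel is the Popescu–Rohrlich box [25], which is non-signaling in both directions.

This superchannel is weakly two-extendible. Take $\Sigma$ to be the Choi operator of the classical channel that draws $a$ uniformly and sets $b_i=a\oplus xy_i$ for $i=1,2$.

On the other hand, any $\Sigma$ satisfying (a)–(c) yields $b_i=a\oplus xy_i$ with certainty for both $i$. For $y_1=0$ and $y_2=1$, this gives $b_1\oplus b_2=x$. The outputs $B_1B_2$ therefore depend on the input $A'$, so $\Sigma$ is not the Choi operator of a superchannel. ∎
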